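# SAM with nowhere to land: sharpness reflection just beyond the edge of stability in wide random quadratic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness aware minimization (SAM) is expected to hold the largest curvature eigenvalue at its edge of stability $\lambda_*$, which falls as the SAM radius grows. We determine what happens when the edge falls slightly below the curvature of every minimum. We study full batch un-normalized SAM, including gradient descent, on the Gaussian quadratic regression model with $D$ outputs, scaled to have unit curvature at the origin. We assume a small offset $\delta=1-\lambda_*$, at least $D/\delta^4$ parameters, a bounded SAM radius, a residual of size at most $|\delta|$ at the origin, and initialization in a small ball of dimension-independent radius.

Up to errors $o(\delta)$, we prove a sharp transition when $\lambda_*$ crosses the floor $\lambda_{\rm fl}=1-1/D$. Above the floor, training converges. Below it, almost every trajectory stays bounded forever, with a small loss that does not tend to zero. The mean kernel eigenvalue then settles at $2\lambda_{\rm fl}-\lambda_*$, the mirror image of the edge. For $D\gg1/\delta$, so does the largest Hessian eigenvalue. In this regime a larger SAM radius gives a *sharper* model.

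## 1 Introduction

Much of our understanding of large step training rests on one principle: an optimizer cannot remain where it is linearly unstable. For gradient descent (GD), the largest Hessian eigenvalue often hovers near $2/\eta$, the *edge of stability* (EOS) (Cohen et al., 2021). The accepted explanation is that oscillations along unstable directions push the parameters back into the stable region (Damian et al., 2023; Cohen et al., 2025).

Agarwala & Dauphin (2023) carried this principle over to SAM (Foret et al., 2021). With learning rate $\eta$ and radius $\rho$, the edge of un-normalized SAM is the positive root $\lambda_*$ of

$$\phi(\lambda):=\eta\lambda(1+\rho\lambda)=2. \tag{1}$$

They proved that (1) governs the local stability of minima. They also observed that it predicts the final sharpness, both in a random quadratic model and in neural networks.

But $\lambda_*$ can be made as small as we like, while the curvature of a model usually cannot. Eventually there is no stable region to return to. In their Appendix A.3, Agarwala & Dauphin report a range of radii at which training remains stable although $\phi(\lambda_{\max})>2$, and they leave its explanation open.

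We prove that a phase of this kind exists in the wide version of their model, and we compute its sharpness near the onset. Almost every output direction can be linearly unstable at once, for all later times, while the loss stays small.

### 1.1 Related work

The quadratic regression model is due to Agarwala et al. (2022), who proved convergence near the edge in a two-parameter case. Analyses of the catapult effect also describe trajectories that end at a stable minimum (Lewkowycz et al., 2020; Zhu et al., 2022). Long & Bartlett (2024) derived the edge of normalized SAM.

The closest rigorous results concern GD when no nearby minimum is stable. Chen & Bruna (2023), Ghosh et al. (2025) and MacDonald et al. (2025) obtain periodic oscillations, in factorization problems or for a single output. Chen et al. (2023) obtain periodic and chaotic phases for orthogonal data, where the dynamics splits into scalar maps. The phase studied here couples all the outputs and contains no short cycle.

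The central flow of Cohen et al. (2025) allows many critical eigenvalues, and Berthier (2026) derives it by a formal expansion. It is a flow constrained to the stable region, which is empty in our persistent regime. Litman (2026) shows that a weighted average of the curvature along GD steps is forced toward $2/\eta$. This does not determine the largest eigenvalue.

Our proofs borrow the point-removal argument of Young (1936) and a low-order form of asymptotic freeness (Voiculescu, 1991). The energy we use is modelled on the Lyapunov function of descent–ascent dynamics (Arrow et al., 1958).

### 1.2 Our contributions

For the wide Gaussian model with a small offset, under assumptions (H) below, we show:

- SAM never diverges, and its convergence threshold is $\lambda_{\rm fl}$ up to $o(\delta)$ (Theorem 2.1).
- Past the threshold the mean kernel eigenvalue settles at $2\lambda_{\rm fl}-\lambda_*+o(\delta)$. For large $D$ the top eigenvalue does too (Theorem 2.2).
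- The residual then moves through about $1/\delta$ directions, which excludes short cycles (Theorem 2.3).
- For large $D$, running SAM in this phase and then switching it off gives a sharper minimum than GD from the origin (Corollary 2.4).

The results concern the discrete algorithm, with no added noise and no assumption on the trajectory. All constants are independent of the dimensions. To our knowledge, Theorems 2.1–2.3 are new for GD ($\rho=0$) as well.

## 2 Quadratic regression model

### 2.1 Basic model

For $\theta\in\mathbb R^P$, the residual $z\in\mathbb R^D$ and the loss are

$$z(\theta)=y+G\theta+\tfrac12Q(\theta,\theta),\qquad L=\tfrac12|z|^2,$$

where $Q(\xi,\xi')_\alpha=\xi^\top Q_\alpha\xi'$. The training targets are absorbed into $y$.

The entries of $G$ are independent $N(0,1/P)$ variables. The $Q_\alpha$ are symmetric Gaussian matrices, independent of each other and of $G$. Their entries on and above the diagonal are independent and centered, with variance $2/P$ on the diagonal and $1/P$ off it. Other scales of $G$ and $Q$ reduce to these by rescaling $\theta,z,\eta,\rho$.

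Write $Q_a=\sum_\alpha a_\alpha Q_\alpha$. The Jacobian $J$ and the neural tangent kernel (NTK) $K$ are

$$J(\theta)^\top a=G^\top a+Q_a\theta,\qquad K=JJ^\top .$$

We train with un-normalized SAM (Andriushchenko & Flammarion, 2022):

$$\theta_{t+1}=F(\theta_t):=\theta_t-\eta\nabla L\big(\theta_t+\rho\nabla L(\theta_t)\big). \tag{2}$$

When $P\gg D$ we have $K(0)\approx I$. Define

$$\delta=1-\lambda_*,\qquad \lambda_{\rm fl}=1-\frac1D,\qquad \sigma=\lambda_{\rm fl}-\lambda_* .$$

We call $\lambda_{\rm fl}$ the *floor*. To leading order it is the least possible mean NTK eigenvalue; see (10). Thus $\sigma$ measures how far the edge lies below the floor.

**Standing assumptions.** Fix $\bar\rho\ge1$. The positive constants $\delta_0,r_0,c,C,C_1$ depend only on $\bar\rho$. We assume

$$0\le\rho\le\bar\rho,\qquad 0<|\delta|\le\delta_0,\qquad P\ge D/\delta^4,\qquad |y|\le|\delta|,\qquad |\theta_0|\le r_0. \tag{H}$$

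For fixed $\delta$, this allows $D$ and $P$ to grow proportionally.

All results hold on an event $\mathcal E$ for $(G,Q)$, defined in Lemma A.1, of probability at least $1-Ce^{-\delta^4P}$. Gaussianity is used only to establish that event.

### 2.2 The last stable minimum

The natural clock of the dynamics is the accumulated loss. Call a step $T$ *late* if

$$\sum_{t<T}L(\theta_t)\ge C_1\log(1/|\delta|).$$

Every step after a late step is also late. Our first theorem says when late steps occur (proof in Appendices B.3–B.5).

**Theorem 2.1.** *Assume (H) and $\mathcal E$. Every trajectory satisfies $|\theta_t|^2\le C\max(|\theta_0|^2,|\delta|)$ for all $t$. There are two regimes.*

**Convergent regime.** *If $\sigma<-|\delta|^{8/7}$, every trajectory converges to a point of zero loss.*

**Persistent regime.** *If $\sigma>|\delta|^{8/7}$, then for Lebesgue-almost every $\theta_0$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}L(\theta_t)\ge c\Big(\frac{D\sigma}{P}\Big)^2. \tag{3}$$

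*This also holds at $\theta_0=0$ for almost every $(y,G,Q)$ satisfying the assumptions. If $\theta_0$ is uniform in the ball of radius $r_0$, then with probability at least $1-e^{-P}$, every step $T\ge C\big(P/(D\sigma)\big)^2\log(1/\delta)$ is late.*

### 2.3 Reflection of the edge

We can guess the late behavior from an averaged flow. This heuristic is not used in the proofs.

Let $u$ be the rescaled residual with its alternating sign removed. Let $X$ be a running average of $uu^\top$. To leading order,

$$\dot u=\kappa(K-\lambda_*I)u,\qquad \dot X=uu^\top-|u|^2X,\qquad K=(1+\|X\|_F^2)I-2X,$$

where $\kappa=\phi'(\lambda_*)$. An oscillation lowers the curvature in its own direction. It also moves the parameters, which raises the curvature in every direction. The two effects combine to give

$$\frac{d}{dt}\Big(\|X\|_F^2+\frac{|u|^2}{2\kappa}\Big)=|u|^2\big(\delta-\|X\|_F^2\big).$$

If the oscillations stay small and never stop, then $\|X\|_F^2$ approaches $\delta$. Most eigenvalues then approach $1+\delta$, whereas (1) predicts $1-\delta$.

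The following theorem proves this for the actual iterates (proof in Appendix B.4).

**Theorem 2.2 (Reflection law).** *Assume (H) and $\mathcal E$. If a trajectory has a late step, then $\delta>0$. At every late step $T$,*

$$\Big|\frac1D\operatorname{tr}K(\theta_T)-(2\lambda_{\rm fl}-\lambda_*)\Big|\le\delta^{8/7}, \tag{4}$$

$$2\lambda_{\rm fl}-\lambda_*-\delta^{8/7}\;\le\;\lambda_{\max}\;\le\;2-\lambda_*+\delta^{8/7}. \tag{5}$$

*Here $\lambda_{\max}$ is the largest eigenvalue of either $K(\theta_T)$ or $\nabla^2L(\theta_T)$. Moreover, $L(\theta_T)\le\delta^{5/4}$.*

If $D\ge\delta^{-8/7}$, then (5) gives

$$\lambda_{\max}=\lambda_*+2\delta+O(\delta^{8/7}).$$

The error is small compared with $\delta$, so $\phi(\lambda_{\max})>2$ at every late step. The instability is also not confined to a few modes. By (4), (5) and Markov's inequality, all but a fraction $4\delta^{1/7}$ of the NTK eigenvalues then exceed $\lambda_*+\delta$.

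### 2.4 Motion in the persistent regime

Set $\gamma=\eta(1+\rho\lambda_*)^2/\lambda_*$, and define

$$u_t=\sqrt\gamma\,z(\theta_t),\qquad q_t=|u_t|^2,\qquad X_{t+1}=(1-q_t)X_t+u_tu_t^\top,\qquad X_0=0. \tag{6}$$

The ratio $(\operatorname{tr}X)^2/\|X\|_F^2$ counts the directions that the residual has recently visited. It is determined by the offset (proof in Appendix B.4).

**Theorem 2.3.** *Assume (H) and $\mathcal E$. At every late step $T$,*

$$\Big|\frac{\|X_T\|_F^2}{(\operatorname{tr}X_T)^2}-\delta\Big|\le\delta^{8/7}.$$

*In particular, a periodic orbit meeting the ball of radius $r_0$ is either a fixed point of zero loss or has period at least $1/(\delta+\delta^{8/7})$.*

### 2.5 SAM schedules

The added sharpness survives when SAM is switched off (proof in Appendix B.6).

**Corollary 2.4.** *Assume (H), $\mathcal E$, $\delta>0$ and $\rho\ge1/\bar\rho$. Consider GD with the same learning rate $\eta$.*

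1. *Started at the origin, it converges to a point of zero loss with $|\lambda_{\max}-1|\le\delta^{8/7}$.*
2. *Started at any late SAM iterate, it converges to a point of zero loss satisfying (4) and (5).*

For $D\ge\delta^{-8/7}$, the second minimum is sharper than the first by $\delta+O(\delta^{8/7})$. At fixed $\eta$, the offset $\delta$ increases with $\rho$.

## 3 Discussion

### 3.1 Stable training without stable minima

Linear stability correctly says that SAM cannot settle at an unstable minimum. It does not prevent SAM from moving among unstable minima forever.

The edge still controls one quantity. Summing (19) over a late block shows that the loss-weighted average of $z^\top Kz/|z|^2$ is $\lambda_*+o(\delta)$. So the curvature along the residual is at the edge on average, even when most of the spectrum lies above it.

### 3.2 Dimension supplies the damping

A single matrix $Q_u^2$ has many eigenvalues near zero, so one oscillating mode cannot damp all parameter directions. A confined trajectory, however, must spread its oscillation over many modes. The corresponding sum of the matrices $Q_u^2$ is nearly a multiple of the identity. It acts as weight decay, which keeps the trajectory confined.

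## 4 Future work

Our theorems cover a small offset and a nearly flat NTK spectrum at the origin. The experiments of Agarwala & Dauphin use $P=2D$, which is outside (H), and we make no quantitative claim about those runs. Extending the law to broad spectra and large targets is the next step.

We have not determined the exact level of the loss, or the full spectrum when $D\delta$ is of order one. It also remains open whether reflection occurs with minibatches, or near the flattest minima of deep networks.

## A Quadratic regression model

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Error terms are measured in the Euclidean or operator norm. For a $D\times D$ matrix $N$, define

$$V(N)=\sum_{\alpha,\beta}N_{\alpha\beta}Q_\alpha G^\top e_\beta,\qquad W(N)=\sum_{\alpha,\beta}N_{\alpha\beta}Q_\alpha Q_\beta-(\operatorname{tr}N)I .$$

Thus $V(ab^\top)=Q_aG^\top b$ and $W(aa^\top)=Q_a^2-|a|^2I$. Let $Y_\xi$ be the $D\times P$ matrix with rows $(Q_\alpha\xi)^\top$.

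### A.1 Uniform estimates

**Lemma A.1.** *Let $P\ge D/\delta^4$ with $|\delta|$ small. With probability at least $1-Ce^{-\delta^4P}$, the following event $\mathcal E$ holds.*

*(a) For all $N\succeq0$, $\ \|W(N)\|\le C(\|N\|_F+\delta^2\operatorname{tr}N)$. In particular, $\|Q_a\|\le C|a|$.*

*(b) For $0\le k\le4$ and all unit vectors $a_1,\dots,a_k$,*

$$\|GQ_{a_1}\cdots Q_{a_k}G^\top-\mathsf w_kI\|\le C\delta^2 .$$

*Here $\mathsf w_0=1$, $\mathsf w_1=\mathsf w_3=0$, $\mathsf w_2=\langle a_1,a_2\rangle$, and $\mathsf w_4=\langle a_1,a_2\rangle\langle a_3,a_4\rangle+\langle a_1,a_4\rangle\langle a_2,a_3\rangle$.*

*Proof.* We use Gaussian concentration, nets on spheres, and the following standard bound (Vershynin, 2018). The singular values of a matrix distributed as $G$ lie within $\sqrt{D/P}+s$ of $1$, except with probability $2e^{-cPs^2}$.

(a) Fix a unit vector $\xi$. The rows of $Y_\xi$ are independent with covariance $(I+\xi\xi^\top)/P$. So $Y_\xi$ has the law of $G+g\xi^\top$, with $g\sim N(0,I_D/P)$ independent of $G$. With probability at least $1/2$ it therefore lies in

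$$\mathcal O=\{Y:\|YY^\top-I\|\le C\delta^2\}.$$

By concentration, its Frobenius distance from $\mathcal O$ is at most $4$, except with probability $e^{-4P}$. In that case $Y_\xi Y_\xi^\top-I$ is the sum of a matrix of operator norm $O(\delta^2)$ and a matrix of Frobenius norm $O(1)$.

Since $\xi^\top W(N)\xi=\langle N,Y_\xi Y_\xi^\top-I\rangle$, this bounds the quadratic form at $\xi$ for all $N$ at once. A union bound over a $1/4$-net of at most $9^P$ points proves (a), with failure probability at most $e^{-P}$.

(b) The case $k=0$ is the singular value bound. Condition on such a $G$. Fix unit vectors $b,b',a_i$, and let $f=b^\top GQ_{a_1}\cdots Q_{a_k}G^\top b'$. Orthogonal invariance and Wick's formula give

$$\mathbb Ef=(\mathsf w_k+O(1/P))\,b^\top GG^\top b'.$$

Consider the convex set where $\|Q_a\|\le C|a|$ for all $a$. There, $f$ is bounded and is $O(P^{-1/2})$-Lipschitz in the underlying standard Gaussians. Extend it with the same bounds. The extension changes the mean by $O(e^{-P/2})$, by (a) and $\mathbb Ef^2=O(1)$.

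Apply concentration to the extensions, with deviation $C\delta^2$. Take a union bound over $1/2$-nets in the at most six vectors. These nets contain at most $5^{6D}$ tuples, and $D\le\delta^4P$. Multilinearity extends the estimate to all unit vectors. ∎

### A.2 Consequences for the NTK

From now on we assume (H) and $\mathcal E$. Expanding $N$ and $N'$ in singular vectors, (b) gives

$$\langle V(N),V(N')\rangle=\langle N,N'\rangle+O(\delta^2\|N\|_*\|N'\|_*), \tag{7}$$

$$|V(N)|=\|N\|_F+O(|\delta|\,\|N\|_*),\qquad |GV(N)|=O(\delta^2\|N\|_*). \tag{8}$$

The NTK has the exact expansion

$$K(\xi)=GG^\top+\Lambda(\xi)+Y_\xi Y_\xi^\top,\qquad \Lambda(\xi)=GY_\xi^\top+Y_\xi G^\top. \tag{9}$$

Here $\|\Lambda(\xi)\|\le C|\xi|$, and $\langle\Lambda(\xi),N\rangle=2\langle\xi,V(N)\rangle$ for symmetric $N$.

Put $\bar v=V(I/D)$, so that $|\bar v|^2=1/D+O(\delta^2)$. Applying (a) to $N=I/D$ gives

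$$\frac1D\operatorname{tr}K(\xi)=\lambda_{\rm fl}+|\xi+\bar v|^2+O\big(\delta^2+(D^{-1/2}+\delta^2)|\xi|^2\big). \tag{10}$$

## B SAM beyond the edge of stability

Throughout, $h$ is a sufficiently small scale with $h^2\ge|\delta|$, and $\ell=\log(1/h)$. We take $r_0$ small and $\delta_0\le r_0^2$. The numbers $\eta$, $\gamma$ and $\kappa=\phi'(\lambda_*)$ are bounded above and below by positive constants. A superscript $+$ denotes the next iterate.

### B.1 One step of the dynamics

We remove the fast oscillation by setting

$$w=K^{-1}z,\qquad p=\theta-J^\top w,\qquad S=K(p)-\lambda_*I,$$

where $z,J,K$ without an argument are evaluated at $\theta$.

**Lemma B.1.** *Suppose $|\theta|\le h$. Then $|u|$, $|p|$ and $\|S\|$ are $O(h)$, and $|\theta-p|=O(|u|)$. Also*

$$Gp=O(h^2),\quad J(p)p=O(h^2),\quad S=\Lambda(p)+O(h^2),\quad K(\theta)=K(p)+O(h|u|). \tag{11}$$

*There are bounded scalars $\kappa_1,\kappa_2,\kappa_3$, independent of $\theta$, and a vector $e=O(hq)$ such that*

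$$u^+=-u-\kappa Su+O(h|Su|+hq), \tag{12}$$

$$\begin{aligned}p^+-p={}&-V(uu^\top)-Q_u^2p+\kappa_1V(Suu^\top)+\kappa_2V(uu^\top S)\\&+\kappa_3Q_u^2G^\top u+J(p)^\top e+O\big(h(\|S\|+|u|)q\big).\end{aligned} \tag{13}$$

*Proof.* We have $z=O(h)$, $J=G+O(h)$ and $K=I+O(h)$, which gives the first claims. Since $z(p)=\frac12Q(J^\top w,J^\top w)$, we get $Gp=z(p)-y-\frac12Q(p,p)=O(h^2)$. The next two estimates in (11) follow from this and (9).

By Lemma A.1(b) with $k=1$, both $Q(J^\top a,J^\top b)$ and $JQ_aJ^\top b$ are $O(h|a||b|)$. Hence a displacement $J^\top a+O(|z|^2)$ with $a=O(|z|)$ changes $K$ by $O(h|z|)$. This completes (11).

The residual at the ascent point is $\tilde z=(I+\rho K)z+O(h|z|^2)$. The update is exactly

$$\theta^+-\theta=-\eta J^\top\tilde z-\eta\rho\,Q_{\tilde z}J^\top z .$$

The preceding paragraph then gives

$$z^+=(I-\phi(K))z+O(h|z|^2),\qquad w^+=w-\eta(I+\rho K)z+O(h|z|^2). \tag{14}$$

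Expanding $\phi$ at $\lambda_*$ proves (12).

Put $e=w-w^+-\eta\tilde z=O(h|z|^2)$. Since $J(\theta^+)^\top w^+=J^\top w^++Q_{w^+}(\theta^+-\theta)$, we have exactly

$$p^+-p=J^\top e-\eta\rho\,Q_{\tilde z}J^\top z+\eta\,Q_{w^+}J^\top\tilde z+\eta\rho\,Q_{w^+}Q_{\tilde z}J^\top z. \tag{15}$$

Substitute the expansions

$$\begin{aligned}\tilde z&=(1+\rho\lambda_*)z+\rho Sz+O(h|z|^2),\\ w^+&=-z/\lambda_*-(\lambda_*^{-2}+\eta\rho)Sz+O(\|S\|^2|z|+h|z|^2),\\ J^\top a&=J(p)^\top a+Q_aG^\top z/\lambda_*+O(h|z||a|).\end{aligned}$$

The coefficient of $Q_zJ(p)^\top z$ is $-\eta(1+\rho\lambda_*)(\rho+1/\lambda_*)=-\gamma$. This gives the first two terms of (13). In the terms containing $S$ or three factors of $z$, replacing $J(p)$ by $G$ costs only the stated remainder. ∎

### B.2 Averaging over many modes

For an interval $I=[s,T)$ of steps, define

$$N_I=\sum_{t\in I}u_tu_t^\top,\qquad \tau_I=\operatorname{tr}N_I,\qquad \omega_I=\|N_I\|_F^2+h^2\tau_I .$$

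Call $I$ a *window* if $\tau_I\le2$ and $|\theta_t|\le h$ for $s\le t\le T$. A window may contain arbitrarily many steps. Positive semidefinite matrices have nonnegative inner products, so $\omega$ is superadditive over disjoint subintervals.

On a window, (13) gives $p_T-p_s=-V(N_I)+O(h\tau_I)$. Since $p=O(h)$, (8) yields

$$\omega_I\le Ch^2,\qquad |p_T-p_s|\le C\omega_I^{1/2},\qquad h\tau_I\le C\omega_I^{1/2}. \tag{16}$$

For $N\succeq0$ put $[N]=\|N\|_F+h\operatorname{tr}N$. Then $\|W(N)\|\le C[N]$. For any matrix $A$, both $|V(AN)|$ and $|V(NA)|$ are at most $C\|A\|[N]$.

Let $\pi_{s,T}=\prod_{s\le t<T}(1-q_t)$. The symbol $\sum_I^*f_t$ stands for either $\sum_{t\in I}f_t$ or $\sum_{t\in I}\pi_{t+1,T}f_t$.

**Lemma B.2.** *Let $I$ be a window. Let $B_t$ be linear maps from symmetric matrices to a Euclidean space. Suppose that for all $N\succeq0$ and all $t\le t'$ in $I$,*

$$|B_t(N)|\le\beta h[N],\qquad |B_{t'}(N)-B_t(N)|\le\beta\,\omega_{[t,t')}^{1/2}[N].$$

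*Then $|\sum_I^*B_t(u_tu_t^\top)|\le C\beta h\ell\,\omega_I^{1/2}\le C\beta h^2\ell$. Moreover,*

$$\Big|\sum\nolimits_I^*Q_u^2G^\top u\Big|\le C\sum_I(\|S\|+|u|)|u|^3+C\max_I|u|^3\le Ch\,\omega_I^{1/2}. \tag{17}$$

*Proof.* By (12), $q_{t+1}\le2q_t$. The weights at times $t$ and $t'$ therefore differ by at most $2\tau_{[t,t')}\le C\omega_{[t,t')}^{1/2}/h$. They can be absorbed into $B_t$ at the cost of a constant factor in $\beta$. So it suffices to treat the plain sum, and we may assume $\tau_I>0$.

To a partition of $I$ into intervals $I_j$ with left endpoints $t_j$, associate the sum $\sum_jB_{t_j}(N_{I_j})$. The finest partition gives the sum we want. The trivial partition gives a term of size at most $C\beta h\omega_I^{1/2}$.

Suppose a partition has $k$ interior cut points. Each separates two adjacent intervals $I'$ and $I''$. By superadditivity, the numbers $\omega_{I'\cup I''}/\omega_I+\tau_{I'\cup I''}/\tau_I$ add up to at most $4$. Choose a cut point at which this number is at most $4/k$. Removing it changes the sum by at most

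$$\beta\,\omega_{I'}^{1/2}[N_{I''}]\le C\beta\Big(\frac{\omega_I}k\Big)^{1/2}\min\Big\{\Big(\frac{\omega_I}k\Big)^{1/2},\frac{\tau_I}k\Big\}\le C\beta\omega_I\min\Big\{\frac1k,\frac1{hk^{3/2}}\Big\}.$$

Remove all cut points in this way. The total cost is at most $C\beta\omega_I\ell$, and (16) gives the first claim.

For (17), pair consecutive terms. The summand is odd in $u$, and $u^++u=O((\|S\|+|u|)|u|)$. At most one term is unpaired. The last inequality uses $q_t\le\|N_I\|_F$ and (16). ∎

A *block* is an interval with $1\le\tau_I\le2$. Any interval splits into consecutive blocks and a remainder with $\tau_I<1$. Across a block, $\pi_{s,T}\le e^{-1}$.

This gives a principle that we use repeatedly. Suppose $|\theta_t|\le h$ for $s\le t\le T$ and $x_{t+1}=(1-q_t)x_t+f_t$. If $|\sum_I^*f_t|\le b$ on every window inside $[s,T)$, then

$$|x_T|\le\pi_{s,T}|x_s|+3b. \tag{18}$$

The one-sided version holds for scalar upper bounds.

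### B.3 Energy balance and boundedness

Define $E=|p|^2+q/(2\kappa)$. From (12),

$$q^+-q=2\kappa\,u^\top Su+O(h|Su||u|+h|u|^3). \tag{19}$$

The first two terms of (13) equal $-Q_uJ(p)^\top u$. Squaring the identity $G^\top u=J(p)^\top u-Q_up$ gives

$$2\langle p,Q_uJ(p)^\top u\rangle=u^\top Su-\delta q+|Q_up|^2+O(\delta^2q).$$

By (11), $\langle p,J(p)^\top e\rangle=O(h^3q)$. The terms $u^\top Su$ cancel in $E^+-E$, leaving

$$E^+-\delta=(1-q)(E-\delta)-p^\top W(uu^\top)p+O(h|Su||u|+h|u|^3+h^3q). \tag{20}$$

We now sum the error terms over a window $I$.

By (16), Lemma B.2 applies with $\beta=Ch$ to $B_t(N)=p_t^\top W(N)p_t$. The $W$ term in (20) therefore contributes $O(h^3\ell)$.

The lemma also applies, with $\beta=Ch$, to

$$B_t(N)=\operatorname{tr}\big(\Lambda(p_t)^2N\big)=\big\langle p_t,V(\Lambda(p_t)N+N\Lambda(p_t))\big\rangle .$$

Since $S=\Lambda(p)+O(h^2)$, this gives $\sum_I|Su|^2\le Ch^3\ell$.

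Next, (7) and (13) give

$$u^\top(S^+-S)u=2\langle Q_uJ(p)^\top u,\,p^+-p\rangle+O(q^3)=-2q^2(1+O(h)).$$

By (12), replacing $u$ with $u^+$ in $u^\top S^+u$ costs $O(|Su|^2+h^2q^2)$. Hence

$$(u^\top Su)^+-u^\top Su\le-q^2+C|Su|^2 .$$

Summing, and using $u^\top Su=O(h^3)$, we obtain

$$\sum_I\big(|Su|^2+q^2\big)\le Ch^3\ell. \tag{21}$$

By Cauchy–Schwarz and (21), the remainder in (20) sums to $O(h^{5/2}\ell)$. On every window $[s,T)$, therefore,

$$E_T-\delta=\pi_{s,T}(E_s-\delta)+O(h^{5/2}\ell). \tag{22}$$

**Boundedness.** At the start $s$ of a block, put $H^2=\max(E_s,|\delta|)$. Initially $H^2\le C\max(|\theta_0|^2,|\delta|)$, which is small.

If $E_t\le2H^2$, then $|\theta_t|$ and $|\theta_{t+1}|$ are at most $CH$. Take $h=CH$. Induction using (22) shows that $E_t\le2H^2$ for as long as $\tau_{[s,t)}\le2$. At the end of the block,

$$E_T\le(1-e^{-1})|\delta|+e^{-1}H^2+O(H^{5/2}\log(1/H))\le\max(0.8H^2,\,2|\delta|).$$

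So the argument can be repeated on every block and on a final remainder. This proves the bound on $\theta_t$ in Theorem 2.1. It also shows that $E_t\le4|\delta|$ after $O(\log(1/|\delta|))$ blocks.

### B.4 Proof of Theorems 2.2 and 2.3

From now on $h=C|\delta|^{1/2}$. Note that $\tau_{[0,T)}=2\gamma\sum_{t<T}L(\theta_t)$.

Each use of (18) below starts from a quantity of size $O(1)$. Its initial term is $O(h^4)$ once $\tau$ has advanced by a further $4\ell$. There are finitely many such uses, so a large enough $C_1$ covers them all. We say that an estimate holds *late* once the required advances have taken place.

By (18) and (20)–(22), at late steps

$$E=\delta+O(h^{5/2}\ell). \tag{23}$$

Since $E\ge0$, a late step forces $\delta>0$. From (6) we also have $X\succeq0$ and $\operatorname{tr}X_T=1-\pi_{0,T}=1-O(h^4)$.

**Step 1: the parameters are determined by $X$.** Let $\Pi$ be the orthogonal projection onto $\ker G$, and put $r=\Pi(p+V(X))$. We have $\Pi J(p)^\top e=\Pi Q_ep=O(h^2q)$. So (6), (11) and (13) give

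$$\begin{aligned}r^+=(1-q)r+\Pi\big[&-W(uu^\top)p+\kappa_1V(\Lambda(p)uu^\top)\\&+\kappa_2V(uu^\top\Lambda(p))+\kappa_3Q_u^2G^\top u\big]+O(h^2q).\end{aligned}$$

Lemma B.2 with $\beta=C$ handles the first three terms in the bracket, and (17) handles the fourth. The forcing therefore sums to $O(h\ell\,\omega_I^{1/2})$ on each window. By (18), at late steps and on late windows,

$$|r_t|\le Ch^2\ell,\qquad |r_{t'}-r_t|\le Ch\ell\,\omega_{[t,t')}^{1/2}. \tag{24}$$

By (8) and (11), $G(p+V(X))=O(h^2)$. Using (7) and (9), we conclude that

$$p=-V(X)+G^\top b+r\ \text{ with }\ b=O(h^2),\qquad S=-2X+O(h^2\ell). \tag{25}$$

**Step 2: no single direction is large.** For a unit vector $x\in\mathbb R^D$, put

$$\zeta=\langle x,u\rangle,\qquad m=\zeta^2+2\kappa|Xx|^2 .$$

Equations (12) and (25) give $\zeta^++\zeta=2\kappa\,x^\top Xu+O(h^2\ell|u|)$. Equation (12) also gives $(\zeta^++\zeta)^2\le C(|Su|^2+q^2)$. Finally, $X^+x=(1-q)Xx+\zeta u$. The leading terms in $\zeta\,x^\top Xu$ cancel in $m^+$, so

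$$m^+\le(1-q)m+C(|Su|^2+q^2)+Ch^2\ell\,|\zeta||u| .$$

By Cauchy–Schwarz and (6),

$$\sum_{t<T}\pi_{t+1,T}|\zeta_t||u_t|\le\big(x^\top X_Tx\cdot\operatorname{tr}X_T\big)^{1/2}\le\|X_T\|^{1/2}.$$

Treat the other forcing terms with (18) and (21), and maximize over $x$. At late steps this gives

$$q_T+\|X_T\|^2\le Ch^3\ell+Ch^2\ell\,\|X_T\|^{1/2}.$$

Solving this inequality and using (25),

$$|u|,\ \|X\|,\ \|S\|\ \le\ \mu:=h^{4/3}\ell. \tag{26}$$

In particular $L=O(\mu^2)$, which is at most $\delta^{5/4}$ for small $\delta$.

Combining (8), (23), (25) and (26),

$$|p|^2=\delta+O(h^{5/2}\ell),\qquad \|X\|_F^2=\delta+O(h^{5/2}\ell). \tag{27}$$

These errors, and all those below, are $O(h\mu)=O(\delta^{7/6}\log(1/\delta))=o(\delta^{8/7})$. This proves the estimate in Theorem 2.3.

Since $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2$, a late step implies

$$D\ge\operatorname{rank}X_T\ge\frac1{\delta+\delta^{8/7}}. \tag{28}$$

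A periodic orbit with nonzero loss has late steps, and $\operatorname{rank}X_T$ is at most its period. This completes the proof of Theorem 2.3.

**Step 3: the mean eigenvalue.** By (28), $|\bar v|=O(h)$. Then (7) and (25) give $\langle p,\bar v\rangle=-1/D+O(h^3\ell)$. Substituting this and (27) into (10),

$$\frac1D\operatorname{tr}K(p)=1+\delta-\frac2D+O(h^{5/2}\ell).$$

Now $1+\delta-2/D=2\lambda_{\rm fl}-\lambda_*$, and $K(\theta)=K(p)+O(h\mu)$. This proves (4), and hence the lower bound in (5) for the NTK.

**Step 4: the top eigenvalue.** Fix a unit vector $x$, and put $v=V(xx^\top)$ and $a=\langle p,v\rangle$. By (9),

$$x^\top K(p)x=1+2a+|Q_xp|^2+O(\delta^2).$$

Expand $X$ in eigenvectors and apply Lemma A.1(b) with $k=4$. This gives

$$|Q_xV(X)|^2=\|X\|_F^2+|Xx|^2+O(\delta^2).$$

So $|Q_xp|^2=\delta+O(h\mu)$ by (25)–(27). It remains to show that $a\le Ch\mu$.

We pair (13) with $v$. Lemma A.1(b) and (24)–(26) give

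$$\begin{aligned}\langle V(uu^\top),v\rangle&=\zeta^2+O(\delta^2q),\\ \langle W(uu^\top)V(X),v\rangle&=\zeta\,x^\top Xu+O(\delta^2q),\\ \langle W(uu^\top)G^\top b,v\rangle&=O(\delta^2q),\\ |\langle V(Suu^\top),v\rangle|+|\langle V(uu^\top S),v\rangle|&\le C\mu|\zeta||u|+C\delta^2q,\\ \langle J(p)^\top e,v\rangle&=O(h^2\ell|e|)=O(h^3\ell q).\end{aligned}$$

The third and fifth lines use the odd cases $k=1,3$. Since $-\zeta^2+C\mu|\zeta||u|\le C'\mu^2q$, we obtain

$$a^+\le(1-q)a-\langle W(uu^\top)r,v\rangle+\kappa_3\langle Q_u^2G^\top u,v\rangle+Ch\mu q .$$

By (24), Lemma B.2 applies to $B_t(N)=\langle W(N)r_t,v\rangle$ with $\beta=Ch\ell$. That term sums to $O(h^3\ell^2)$ on a late window. By (17) and (26), the cubic term sums to $O(\mu^2)$.

The one-sided form of (18) now gives $a\le Ch\mu$ at late steps, uniformly in $x$. Therefore $\lambda_{\max}(K(\theta))\le1+\delta+Ch\mu$. This is the upper bound in (5) for the NTK.

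**Step 5: the Hessian.** We have $\nabla^2L=J^\top J+Q_z$, with $\|Q_z\|=O(\mu)$ and $JQ_zJ^\top=O(h\mu)$. Split a unit vector as $\xi=\xi_1+\xi_2$, with $\xi_1$ in the row space of $J$ and $\xi_2\in\ker J$. Then

$$\xi^\top\nabla^2L\,\xi\le\lambda_{\max}(K)(1-|\xi_2|^2)+Ch\mu+C\mu|\xi_2|\le\lambda_{\max}(K)+C'h\mu .$$

Taking $\xi$ to be a top eigenvector of $J^\top J$ gives the matching lower bound. This completes the proof of Theorem 2.2. ∎

### B.5 Proof of Theorem 2.1

Boundedness was proved in Appendix B.3.

**Convergent regime.** By (23) and (28), a late step implies $\delta>0$ and $\sigma\ge-\delta^{8/7}$. So there is no late step, and $\sum_tq_t<\infty$. Since $p^+-p=O(q)$, the sequence $p_t$ converges. Also $z_t\to0$ and $\theta_t-p_t\to0$. Hence $\theta_t$ converges to a point of zero loss.

**Persistent regime.** Here $1/D<\delta$. We show that SAM expands volume wherever the loss is very small. A bounded set of trajectories therefore cannot spend most of its time there.

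All trajectories stay in a small ball $\mathcal B$ of radius $Cr_0$. Differentiating (2) on $\mathcal B$,

$$F'(\theta)=I-\phi(J^\top J)+O(|z|)=2\Pi-I+O(r_0).$$

The matrix $2\Pi-I$ is orthogonal and $\mathcal B$ is convex, so $F$ is injective on $\mathcal B$.

Put $R=K(\theta)-\lambda_*I$. For small $s$ we have $\log|1-\phi(\lambda_*+s)|\ge\kappa s-Cs^2$. Hence

$$\log|\det F'(\theta)|\ge\kappa\operatorname{tr}R-C\|R\|_F^2-CP|z| .$$

By (8),

$$\|\Lambda(\theta)\|_F^2=2\langle\theta,V(\Lambda(\theta))\rangle\le C|\theta|(1+\delta\sqrt D)\,\|\Lambda(\theta)\|_F .$$

Together with (9), this gives $\|R\|_F^2\le CD(\delta^2+|\theta|^4)$. By (10),

$$\frac1D\operatorname{tr}R\ge\sigma+|\theta+\bar v|^2-C(\delta^2+\delta^{1/2}|\theta|^2).$$

Now use $|\theta|^2\le2|\theta+\bar v|^2+C\delta$. The term $|\theta+\bar v|^2$ absorbs all the errors except for $O(\delta^{3/2})$, which is $o(\sigma)$. So on $\mathcal B$,

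$$\log|\det F'(\theta)|\ge\tfrac12\kappa D\sigma-CP|z(\theta)|. \tag{29}$$

Let $\theta_0$ be uniform in the ball of radius $r_0$. The iterate $F^T$ maps that ball injectively into $\mathcal B$. By change of variables, $\mathbb E|\det(F^T)'(\theta_0)|\le C^P$. By Markov's inequality, except with probability $C^Pe^{-\kappa D\sigma T/4}$,

$$\sum_{t<T}\log|\det F'(\theta_t)|\le\tfrac14\kappa D\sigma T .$$

On this event, (29) gives $\frac1T\sum_{t<T}|z_t|\ge cD\sigma/P$. By Cauchy–Schwarz,

$$\sum_{t<T}L(\theta_t)\ge cT(D\sigma/P)^2 .$$

The Borel–Cantelli lemma proves (3). Taking $T$ to be a large constant multiple of $(P/(D\sigma))^2\log(1/\delta)$ proves the finite-time statement.

It remains to treat $\theta_0=0$. The triples $(y,G,Q)$ satisfying our assumptions form a compact set $\mathcal K$. The proofs are unchanged if the bound on $y$ and the constants in Lemma A.1 are doubled. So they apply on an open neighborhood $\mathcal U$ of $\mathcal K$.

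By Fubini's theorem, there are arbitrarily small $\xi$ such that (3) holds from $\theta_0=\xi$ for almost every triple in $\mathcal U$. Starting at $\xi$ is equivalent to starting at $0$ with coefficients $(z(\xi),J(\xi),Q)$. This change of coefficients is linear and invertible, and it tends to the identity as $\xi\to0$. It preserves null sets, and for small $\xi$ the image of $\mathcal U$ contains $\mathcal K$. ∎

### B.6 Proof of Corollary 2.4

Since $\rho\ge1/\bar\rho$ and $\delta$ is small, (1) gives $c\le\eta\le2-c$. The derivations of (14) and (15) do not use (1). They therefore apply to GD with this learning rate, and give

$$z^+=(I-\eta K)z+O(h|z|^2),\qquad p^+-p=O(|z|^2).$$

Start GD at a point $\theta$ with $|\theta|=O(\sqrt\delta)$. By induction, $|z|$ contracts geometrically, $p$ moves by $O(|z(\theta)|^2)$ in total, and the iterates remain $O(\sqrt\delta)$. So GD converges to a point $\theta_\infty$ of zero loss. By (11),

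$$K(\theta_\infty)=K(\theta)+O(\sqrt\delta\,|z(\theta)|).$$

For $\theta=0$ the right side is $I+O(\delta^{3/2})$. For a late SAM iterate the correction is $O(h\mu)$, so the estimates of Appendix B.4 still give (4) and (5). At zero loss, the Hessian and the NTK have the same nonzero eigenvalues. ∎
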